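# Learning Unions of Halfspaces from Positive Examples

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the learnability of a union of $k$ arbitrary halfspaces over $\{0,1\}^n$ from uniformly distributed positive examples alone. The error is measured relative to the number of satisfying assignments, which may be an exponentially small fraction of the cube. An algorithm is given that reaches relative error $\epsilon$ with probability $1-\delta$ in time $\exp(\log^{O(1)}(nk/\epsilon\delta)/\epsilon^2)$. Its hypothesis is a circuit that may err on both sides and whose satisfying assignments can be sampled. For constant $\epsilon$ and polynomially many halfspaces, the time is quasi-polynomial.

## 1 Introduction

Learning a disjunction of simple rules has been a central problem since Valiant [15]. It is especially delicate when only positive examples are available, because the learner is told neither which rule produced an example nor where the rules stop holding. Sakai and Maruoka [14] showed that a disjunction of $O(\log n)$ monotone terms can be learned in polynomial time from uniformly distributed positive examples. Their guarantee is relative to the number of satisfying assignments, so it remains meaningful however rarely the target is true.

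De, Diakonikolas and Servedio [7] studied this kind of guarantee systematically, asking the learner for a sampler of the satisfying assignments. They gave a polynomial time algorithm for a single halfspace and an $n^{O(\log(k/\epsilon))}$ time algorithm for $k$-term DNF. They also showed, under a cryptographic assumption, that an intersection of two halfspaces admits no subexponential algorithm. A term is a halfspace, so unions of halfspaces contain both of their learnable classes. We know of no earlier quasi-polynomial algorithm in this model even for a union of two halfspaces.

More is known with labelled examples. Under the uniform distribution, Klivans, O'Donnell and Servedio [10] learn functions of $k$ halfspaces to additive error $\epsilon$ in time $n^{O(k^2/\epsilon^2)}$. Kane [9] obtains $n^{O(\log k/\epsilon^2)}$ for intersections and unions. These bounds say nothing about a sparse target, for which the constant 0 has small additive error. In the distribution free setting, Alman, Patel and Servedio [1] learn functions of $k$ halfspaces to constant error in time $2^{\sqrt n\log^{O(k)}n}$.

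In this paper we show that a union of $k$ halfspaces, with arbitrary real weights, is learnable from uniform positive examples with relative error $\epsilon$ and constant confidence in time $\exp(\log^{O(1)}(nk/\epsilon)/\epsilon^2)$. Thus giving up negative examples and demanding relative error cost only a polylogarithmic factor in the exponent of Kane's bound. The result does not replace those of [7, 14] for their narrower classes, where the running times are better, particularly in $\epsilon$.

The proof has two parts.

The first list-decodes a product distribution in Hellinger distance, with no assumption on its biases. List-decodable mean estimation was introduced in [6]. Higher moments were applied to it in [8, 11], under Gaussian-like moment bounds that strongly biased bits do not satisfy after normalization. We combine a random contraction of moment tensors, in the spirit of [3], with restriction of the examples as in [14]. Restriction is what lets us pass from one scale of bias to the next.

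The second part approximates the target, with relative error, by a linear combination of histograms. It starts from the sensitivity arguments of Peres [13], Blais, O'Donnell and Wimmer [4], and Kane [9], and uses the sparse partitions of Awerbuch and Peleg [2].

Section 2 fixes the model and the notation. Section 3 states the theorem and describes the algorithm, and Section 4 proves it correct.

## 2 Preliminaries

We identify a Boolean function with its set of satisfying assignments. A *halfspace* is a set $\{x\in\{0,1\}^n: c\cdot x\ge\theta\}$ with $c$ and $\theta$ real. For a nonempty target $f$, put $N=|f|$ and let $D_f$ be the uniform distribution on $f$. The oracle POS() returns independent samples from $D_f$.

**Definition 1** A class is *learnable from positive examples* in time $T$ if some algorithm with oracle POS(), for every nonempty $f$ in the class and all $\epsilon,\delta\in(0,1/2)$, halts in time $T$ and outputs a circuit $g$ such that $|f\triangle g|\le\epsilon|f|$ with probability at least $1-\delta$.

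The additional condition $g\subseteq f$ of [14] must be dropped, even for one halfspace. For $n$ divisible by 4, at least two thirds of $H=\{x:\sum x_i\ge 3n/4\}$ lies in its lowest layer. Deleting one random point of that layer leaves a halfspace, and $o(|H|)$ examples cannot distinguish it from $H$. An accurate hypothesis will then usually contain the deleted point.

Throughout, $L=\lceil C\ln(2nk/\epsilon\delta)\rceil$ for a sufficiently large absolute constant $C$. We use freely that $L$ is large and that $4n\le e^L$. The constants in $O(\cdot)$ do not depend on $C$. No attempt is made to optimize powers of $L$.

Inequalities between measures are pointwise. The mean vector of a distribution $W$ is $m(W)$, and $\nu_p$ is the product distribution with mean $p$. For a vector, a tensor or a function on the cube, $\|\cdot\|^2$ is the sum of the squared absolute values of its entries. Put
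$$d(p,q)^2=\sum_i(\sqrt{p_i}-\sqrt{q_i})^2,\qquad h(p,q)^2=d(p,q)^2+d(1-p,1-q)^2 .$$
Both $d$ and $h$ are metrics. We write $d_I$ when the sum runs over $i\in I$ only.

To *guess* means to choose uniformly at random. We count real arithmetic operations and treat convex programs as solved exactly. Every use of a solution has slack, so the approximate solutions computable in polynomial time serve equally well.

We close this section with two lemmas.

**Lemma 2.1** A polynomial of degree at most $r$ in jointly Gaussian variables that has positive mean is positive with probability at least $9^{-r}/4$.

**Proof:** Let $Y$ be the polynomial minus its mean, and assume $Y\not\equiv0$. Hypercontractivity [12] gives $EY^4\le9^r(EY^2)^2$, so $(E|Y|)^2\ge 9^{-r}EY^2$ by Hölder's inequality. By Cauchy–Schwarz, $\Pr[Y>0]\ge(E|Y|/2)^2/EY^2$. □

Let $Q$ be a distribution and $\mathcal C$ a closed convex set of distributions. Procedure FILTER$(Q,\mathcal C)$ finds a measure $W\le Q$ of largest mass in the cone generated by $\mathcal C$, and returns $W$ normalized. This is a convex program.

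**Lemma 2.2** Suppose that $Q\ge\alpha V$ with $\alpha>0$, and that every distribution $V'\le2V$ is in $\mathcal C$. Then FILTER returns $Q'\in\mathcal C$ such that $Q'\ge(\alpha/2)V''$ for some distribution $V''\le2V$.

**Proof:** If $(\alpha V-W)_+$ had mass at least $\alpha/2$, its normalization would be at most $2V$. Adding it to $W$ would give a larger measure in the cone that is still below $Q$. Hence $\min(\alpha V,W)$ has mass at least $\alpha/2$. Let $V''$ be its normalization. □

## 3 Results

Our main result is the following.

**Theorem 3.1** Unions of $k$ halfspaces over $\{0,1\}^n$ are learnable from positive examples in time $\exp(\log^{O(1)}(nk/\epsilon\delta)/\epsilon^2)$. With the same success probability, the algorithm also outputs a sampler for the uniform distribution on its hypothesis. This distribution is within total variation distance $\epsilon$ of $D_f$, and the expected time of the sampler obeys the same bound.

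The intersection of a subcube with a halfspace is a halfspace, so we obtain the next corollary.

**Corollary 3.2** For $\epsilon\ge1/\log^{O(1)}n$ and $\delta\ge 1/n^{O(1)}$, the following classes are learnable from positive examples in quasi-polynomial time: unions of polynomially many halfspaces, and polynomial size decision trees that query variables and have a halfspace at each leaf.

These classes contain the parities of $\log n$ variables, for which statistical query algorithms need $n^{\Omega(\log n)}$ time even at constant error [5].

We now describe the algorithm, which is shown in Figure 1. Put
$$R=2^{L^7},\qquad t=2L^4,\qquad b=\lceil L^{48}/\epsilon^2\rceil,\qquad \ell=2bL .$$
A *random block* is a subset of $\{1,\dots,n\}$ that contains each index independently with probability $1/b$. A sequence of sets $B_1,B_2,\dots$ and an integer vector $w$ divide the cube into *cells*. Two points lie in the same cell if they agree outside $\bigcup_jB_j$ and have the same sum $\sum w_ix_i$ over each set $B_j\setminus(B_1\cup\dots\cup B_{j-1})$.

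> **Algorithm LEARN**
>
> **step 1:** Obtain $p^1,\dots,p^R$ from LIST. Let $w^a_i$ be an integer nearest to $n\ln(p^a_i/(1-p^a_i))$. Let $a(x)$ be the least index $a$ that maximizes $\nu_{p^a}(x)$.
>
> **step 2:** Draw $2^{L\ell}$ independent sequences, each of $\ell$ independent random blocks. Discard those that leave more than $\ell$ indices uncovered.
>
> **step 3:** For each $N'\in\{1,2,4,\dots,2^n\}$:
> - Put $\Omega=\{x:\max_a\nu_{p^a}(x)\ge e^{-L^{14}}/N'\}$.
> - Take as *features* the indicators of the sets $\{x\in\Omega\cap Z:a(x)=a\}$, where $a\le R$ and $Z$ is a cell of any retained sequence and any of $w^1,\dots,w^R$.
> - Among linear combinations $F$ of features with coefficients bounded by $2\cdot9^\ell$ in absolute value, minimize a sample estimate of $\|F\|^2-2N'E_{D_f}F$.
> - Put $g_{N'}=\{x:F(x)\ge1/2\}$.
>
> **step 4:** Put $\eta=\epsilon/20$. Estimate each $D_f(g_{N'})$ within $\eta$, and each $|g_{N'}|$ by a number $s_{N'}\ge0$ within $\eta N'$. Among the candidates whose first estimate is at least $1-2\eta$, output one that minimizes $s_{N'}+\eta N'$.

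Figure 1: Algorithm LEARN

The idea is as follows. The uniform distribution on a halfspace is at most $4n$ times a product distribution. LIST approximates these product distributions, and so encloses almost all of $f$ in a set $\Omega$ that is only quasi-polynomially larger.

Ordinary noise would carry a positive example far outside $\Omega$. We therefore resample a block only among the assignments with the same weighted sum. The target is stable under this operation, and $\ell$ repetitions of it forget everything about a point except its cell. This leads to an approximation by cell indicators.

LIST and its subroutines are shown in Figure 2. In LOCATE, vectors are indexed by $I$, and $z_i=(x_i-p_i)/\sqrt\sigma$ for the current $p$. The symmetric tensor $T_s(W)$ has entry $E_W[z_{i_1}\cdots z_{i_s}]$ at distinct indices $i_1,\dots,i_s\in I$, and entry 0 elsewhere. A run of ESTIMATE that meets an undefined operation returns the zero vector.

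> **procedure LIST**
> 1. Call POS() $\lceil e^{3L^6}\rceil$ times. Let $\hat D$ be the empirical distribution, and $\bar D$ its image under complementing all bits.
> 2. Repeat $R$ times: put $\hat q=$ ESTIMATE$(\hat D)$ and $\bar q=$ ESTIMATE$(\bar D)$, and output the vector with entries $(\hat q_i+1/n)/(\hat q_i+\bar q_i+2/n)$.
>
> **procedure ESTIMATE$(Q)$**
>
> Start with $I=\{1,\dots,n\}$, $\sigma=1$, $\hat q=0$. While $\sigma\ge1/n$, perform the following *phase*. Then return $\hat q$.
> 1. $p\leftarrow$ LOCATE$(Q,I,\sigma)$.
> 2. $\mathcal C\leftarrow\{W:d_I(m(W)+\sigma,\,p+\sigma)\le L^5\}$ and $Q\leftarrow$ FILTER$(Q,\mathcal C)$.
> 3. A guessed number of times, at most $3L$: guess $i\in I$ and put $Q\leftarrow$ FILTER$(Q(\cdot\mid x_i=1),\mathcal C)$.
> 4. For each $i\in I$ with $m_i(Q)\ge\sigma/8$, put $\hat q_i=m_i(Q)$ and delete $i$ from $I$. Then halve $\sigma$.
>
> **procedure LOCATE$(Q,I,\sigma)$**
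>
> Start with $p=0$. Perform a guessed number, at most $L^2$, of the following *rounds*. Then return $p$.
> 1. Guess a power of two $\hat\Delta\in[1,2n]$, an order $s\in\{1,\dots,t\}$ and a sign.
> 2. $Q'\leftarrow$ FILTER$(Q,\{W:\|T_j(W)\|\le e^{2t}\hat\Delta^j\text{ for all }j\le t\})$.
> 3. $v\leftarrow T_s(Q')(\xi_1,\dots,\xi_{s-1},\cdot)$ for independent standard Gaussian vectors $\xi_j$.
> 4. Replace $p$ by the point of $[0,\sigma]^I$ nearest to $p\pm\sqrt\sigma\,\hat\Delta\,v/(2400\|v\|)$.

Figure 2: Procedures LIST, ESTIMATE and LOCATE

ESTIMATE determines the biases of order $\sigma$ in the phase with parameter $\sigma$. LOCATE needs every remaining bias of the hidden component to be at most $\sigma$, and an estimate in Euclidean norm cannot ensure this for the next phase. Line 3 repairs the defect. If $x_i=1$ is much more frequent in the hidden component than in the data, then restricting to $x_i=1$ increases the share of that component. This can happen only $O(L)$ times.

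## 4 Correctness

We derive Theorem 3.1 from Lemma 4.1, which concerns LIST, and Lemma 4.6, which concerns the features. The first makes no assumption about the remainder of the input distribution.

**Lemma 4.1** Suppose that LIST draws its examples from a distribution $D$, and let $U$ be a distribution with $D\ge e^{-L}U$ and $U\le e^L\nu_q$. With probability at least $1-e^{-L}$, some output $p$ satisfies $h(p,q)^2\le L^{12}$. All outputs lie in $[e^{-L},1-e^{-L}]^n$, and the running time is $e^{O(L^7)}$.

Regard each example as drawn from $U$ with probability $e^{-L}$, and let $\hat U$ be the empirical distribution of the examples so drawn. There are $2^{O(n^2)}$ halfspaces and $3^n$ subcubes. By Hoeffding's inequality, with probability at least $1-e^{-2L}$,
$$\hat D\ge\tfrac12e^{-L}\hat U,\qquad |\hat U(G\cap S)-U(G\cap S)|\le\tau:=e^{-L^6}\tag{1}$$
for every halfspace $G$ and subcube $S$. We assume (1) in the next four facts.

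**Fact 4.2** Every distribution $V\le e^{5L^2}\hat U$ satisfies $d(m(V),q)\le3L$.

**Proof:** Put $\beta=e^{5L^2}$. For a distribution $V'\le\beta U$,
$$d(m(V'),q)^2\le\sum_i\mathrm{KL}(m_i(V')\,\|\,q_i)\le \mathrm{KL}(V'\,\|\,\nu_q)\le6L^2 .$$
For $\|c\|_1=1$, the maximum of $c\cdot m(V')$ over these $V'$ equals
$$\min_{|\theta|\le1}\Big(\theta+\beta\int_\theta^1U(c\cdot x>y)\,dy\Big).$$
By (1), replacing $U$ by $\hat U$ changes this by at most $2\beta\tau$. The two sets of attainable means are compact and convex. Hence $m(V)$ is within $2\beta\tau$ of some $m(V')$ in every coordinate, and $d(m(V),q)\le\sqrt6L+\sqrt{2n\beta\tau}\le3L$. □

Call $(Q,V,I,\sigma)$ *admissible* if $1/n\le\sigma\le1$ and
$$Q\ge e^{-2L}V,\qquad V\le e^{4L^2}\hat U,\qquad m_i(V)\le\sigma\quad(i\in I).$$
In the next two facts, $m$ is the restriction of $m(V)$ to $I$. For $p\in[0,\sigma]^I$ we write $m-p=\sqrt\sigma\,\Delta\,u$, where $\Delta\ge0$ and $\|u\|=1$.

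**Fact 4.3** Let $(Q,V,I,\sigma)$ be admissible, $\Delta\ge L^5$ and $\Delta\le\hat\Delta\le2\Delta$. Then line 2 of LOCATE succeeds, and $E_{Q'}(u\cdot z)^t\ge(\Delta/3)^t$.

**Proof:** Let $J=\{i\in I:q_i>4\sigma\}$. For $i\in J$ we have $m_i\le\sigma\le(\sqrt{q_i}-\sqrt{m_i})^2$, so Fact 4.2 gives $\sum_Jm_i\le9L^2$. The halfspace $G=\{x:\sum_Jx_i\le18L^2\}$ therefore has $V(G)\ge1/2$.

Obtain $q'$ from $q$ by lowering the entries in $J$ to $4\sigma$. On $G$,
$$U\le e^Ln^{18L^2}\nu_{q'}\le e^{19L^3}\nu_{q'}.$$
For $i\in I$ we have $|q_i'-m_i|\le3\sqrt\sigma\,|\sqrt{q_i}-\sqrt{m_i}|$. Hence $\mu=E_{\nu_{q'}}z$ satisfies $\|\mu\|\le\Delta+9L\le1.1\Delta$. Also $E_{\nu_{q'}}z_i^2\le(q_i'+p_i^2)/\sigma\le5$.

Put $\gamma=t/\hat\Delta^2\le1/10$ and $z_S=\prod_{i\in S}z_i$. The Gram matrix of $1$ and $\sqrt\gamma z_i$ under $\nu_{q'}$ has diagonal entries $1$ and at most $1/2$, and off-diagonal entry $\sqrt\gamma\mu_i$. Its largest eigenvalue is thus at most $1+2\gamma\mu_i^2$. The Gram matrix of the functions $\gamma^{|S|/2}z_S$ is the tensor product of these matrices. So, for $s\le t$, every $Y=\gamma^{s/2}\sum_{|S|=s}c_Sz_S$ with $\|c\|=1$ satisfies
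$$E_{\nu_{q'}}Y^2\le e^{2\gamma\|\mu\|^2}\le e^{2.5t}.$$

The absolute values of the coefficients of $Y^2$, as a polynomial in $x$, sum to $e^{O(Lt)}\le1/\tau$. By (1), every distribution $V'\le2V(\cdot\mid G)$ therefore satisfies
$$(E_{V'}Y)^2\le4e^{4L^2}E_{\hat U}[1_GY^2]\le4e^{4L^2}\big(e^{19L^3+2.5t}+1\big)\le e^{4t}.$$
Maximizing over $c$ gives $\|T_s(V')\|^2\le s!\,\gamma^{-s}e^{4t}\le e^{4t}\hat\Delta^{2s}$.

Lemma 2.2 now applies to $V(\cdot\mid G)$. It gives $Q'\ge\frac14e^{-2L}V''$ for some $V''\le4V$. On $I$ the means of $V''$ are at most $4\sigma$, so by Fact 4.2 they are within Euclidean distance $3\sqrt\sigma\cdot6L$ of $m$. Thus $E_{V''}[u\cdot z]\ge\Delta-18L\ge\Delta/2$. Since $t$ is even, Jensen's inequality gives
$$E_{Q'}(u\cdot z)^t\ge\tfrac14e^{-2L}(\Delta/2)^t\ge(\Delta/3)^t.\qquad\square$$

**Fact 4.4** If $(Q,V,I,\sigma)$ is admissible, then with probability $e^{-O(L^5)}$ LOCATE returns $p$ with $\|m-p\|\le\sqrt\sigma L^5$.

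**Proof:** Consider a round with $\Delta\ge L^5$ in which $\hat\Delta$ is guessed as in Fact 4.3. Write $T_s=T_s(Q')$, with $T_0=1$. Put
$$\Gamma=\mathrm{Id}+1200^2uu^{\mathsf T},\qquad \Phi_{s,j}=\langle T_s,(\Gamma^{\otimes j}\otimes \mathrm{Id}^{\otimes(s-j)})T_s\rangle .$$
We claim that $\Phi_{s,j+1}>2\Phi_{s,j}$ for some $0\le j<s\le t$.

Suppose not. Then $\Phi_{s,s}\le2^s\|T_s\|^2$. By Cauchy–Schwarz, every complex vector $\omega$ satisfies
$$|T_s(\omega,\dots,\omega)|\le e^{2t}\big(\sqrt2\,\hat\Delta\,\|\Gamma^{-1/2}\omega\|\big)^s\qquad(s\le t).\tag{2}$$

Let $\lambda$ be complex with $|\lambda|=r:=200t/\Delta\le1$, and put $y_i=\lambda u_i/\sqrt\sigma$. Since $|m_i-p_i|\le\sigma$, we have $|y_i|\le1/\Delta$. For $x_i\in\{0,1\}$ we can write $e^{\lambda u_iz_i}=A_i(1+\omega_iz_i)$, where
$$A_i=p_ie^{y_i(1-p_i)}+(1-p_i)e^{-y_ip_i},\qquad A_i\omega_i=\sqrt\sigma\,\big(e^{y_i(1-p_i)}-e^{-y_ip_i}\big).$$
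Taylor expansion gives $|A_i-1|\le p_i|y_i|^2\le u_i^2$ and $\omega_i=\lambda u_i(1+O(1/\Delta))$. Consequently
$$\Big|\prod_i A_i\Big|\le e,\qquad \|\Gamma^{-1/2}\omega\|\le r/1200+O(r/\Delta)\le t/(3\Delta).$$

Expand $e^{\lambda u\cdot z}$ in the basis $(z_S)$, keep the terms with $|S|\le t$, and let $\Psi(\lambda)$ be the expectation of the result under $Q'$. The function $\Psi$ is entire. On $|\lambda|=r$, inequality (2) gives
$$|\Psi(\lambda)|=\Big|\prod_iA_i\cdot\sum_{s\le t}\frac{T_s(\omega,\dots,\omega)}{s!}\Big|\le e^{3t+1}.$$
The expansion of $(u\cdot z)^t$ involves only sets with $|S|\le t$, so $E_{Q'}(u\cdot z)^t=\Psi^{(t)}(0)$. By Cauchy's estimate this is at most
$$t!\,r^{-t}e^{3t+1}\le(\Delta/200)^te^{3t+1}<(\Delta/3)^t .$$
This contradicts Fact 4.3 and proves the claim.

Fix $s$ and $j$ as in the claim. Suppose for a moment that $\xi_1,\dots,\xi_j$ in line 3 have covariance $\Gamma$. By the symmetry of $T_s$, we then have $E\|v\|^2=\Phi_{s,j}$ and $E[v^{\mathsf T}\Gamma v]=\Phi_{s,j+1}$. So the polynomial $1200^2(u\cdot v)^2-\|v\|^2$ has positive mean. By Lemma 2.1, it is positive with probability at least $9^{-2t}/4$.

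The density of these modified vectors with respect to standard ones is at most $\exp(\frac12\sum_{l\le j}(u\cdot\xi_l)^2)$. By the chi-squared tail bound, this is $e^{O(t)}$ outside an event of modified probability $9^{-2t}/8$. Hence, with the standard vectors actually used, $|u\cdot v|>\|v\|/1200$ holds with probability $e^{-O(t)}$.

Assume this event and the right sign. In units of $\sqrt\sigma$, the step in line 4 has length $\kappa\in[\Delta/2400,\Delta/1200]$. Projection onto the box does not increase the distance to $m$. The new value of $\Delta^2$ is therefore at most
$$\Delta^2-\frac{2\kappa\Delta}{1200}+\kappa^2\le\Big(1-\frac1{2\cdot1200^2}\Big)\Delta^2 .$$
Initially $\Delta^2\le n$, so $O(L)$ successful rounds bring $\Delta$ below $L^5$. Each round succeeds with probability $e^{-O(t)}$, guesses included. The number of rounds is guessed correctly with probability $1/(L^2+1)$. □

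**Fact 4.5** With probability $e^{-O(L^6)}$, ESTIMATE$(\hat D)$ returns $\hat q$ with $d(\hat q,q)^2=O(L^{11})$.

**Proof:** We follow a run with favourable choices. We maintain a distribution $V$ such that $(Q,V,I,\sigma)$ is admissible at the start of each phase. Initially $V=\hat U$.

In a phase, assume that LOCATE succeeds, and write $d_\sigma(y,y')=d_I(y+\sigma,y'+\sigma)$. This metric is at most $d_I(y,y')$, and also at most $\|y-y'\|/(2\sqrt\sigma)$. So $d_\sigma(p,q)\le L^5/2+3L$. By Fact 4.2, $\mathcal C$ contains every distribution below $e^{5L^2}\hat U$.

At each call of FILTER in lines 2 and 3, replace $V$ by the distribution $V''$ of Lemma 2.2. In line 3, the favourable choice is to continue as long as some $i\in I$ has
$$m_i(Q)<\sigma/8\quad\text{and}\quad m_i(V)>\sigma/2,$$
and to choose such an $i$. We then condition $V$ on $x_i=1$ as well.

Conditioning turns $Q\ge\alpha V$ into $Q\ge4\alpha V$, and it multiplies $V$ pointwise by at most $2n$. Together with the following call of FILTER, it therefore doubles $\alpha$ and multiplies $V$ by at most $4n\le e^L$. Line 2 halves $\alpha$ and at most doubles $V$, and there are at most $\log_2n+1$ phases. So after $\rho$ iterations of line 3 in the whole run,
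$$Q\ge2^\rho e^{-2L}V,\qquad V\le e^{L(\rho+1)}\hat U .$$
The first inequality forces $\rho<3L$. The second then shows that $V\le e^{4L^2}\hat U$ holds even after one more conditioning. By induction, every use of Lemma 2.2 is justified.

When line 3 ends, every index that will stay in $I$ has $m_i(V)\le\sigma/2$, so admissibility is maintained. Moreover $Q\in\mathcal C$, and hence $d_\sigma(m(Q),q)\le2L^5$. For numbers $y\ge\sigma/8$ and $y'\ge0$,
$$|\sqrt y-\sqrt{y'}|\le7\,|\sqrt{y+\sigma}-\sqrt{y'+\sigma}| .$$
Thus the indices deleted in one phase contribute $O(L^{10})$ to $d(\hat q,q)^2$. The indices left at the end have $m_i(V)<1/n$, so by Fact 4.2 they contribute at most $(1+3L)^2$.

There are $O(L)$ calls of LOCATE, and $O(L)$ other guesses with at most $e^L$ options each. This gives the stated probability. □

**Proof of Lemma 4.1:** Condition (1) is invariant under complementing all bits. By Fact 4.5, one repetition in LIST has both $d(\hat q,q)^2$ and $d(\bar q,1-q)^2$ of order $O(L^{11})$ with probability $e^{-O(L^6)}$.

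For its output $p$, the vector $(\sqrt{p_i},\sqrt{1-p_i})$ is the normalization of $(\sqrt{\hat q_i+1/n},\sqrt{\bar q_i+1/n})$. Normalization at most doubles the distance to a unit vector, so $h(p,q)^2=O(L^{11})\le L^{12}$. The probability that all $R$ repetitions fail is below $e^{-2L}$.

Every output satisfies $p_i,1-p_i\ge1/(4n)$, and all tensors and convex programs have size $e^{O(L^6)}$. □

We turn to the second part. From now on $f=H_1\cup\dots\cup H_k$.

**Lemma 4.6** Let $N'$ be the power of two with $N\le N'<2N$. With probability at least $1-\delta/2$ over steps 1 and 2, some linear combination $F^*$ of the features for $N'$, with coefficients bounded by $9^\ell$ in absolute value, satisfies $\|F^*-f\|^2=O(\epsilon N/L)$.

The proof rests on five facts.

**Fact 4.7** For every nonempty halfspace $H$ there is $q\in(0,1)^n$ such that $\nu_q(x)\ge1/(4n|H|)$ for all $x\in H$.

**Proof:** If $|H|\ge2^{n-1}$, the uniform distribution will do. Otherwise let $H=\{c\cdot x\ge\theta\}$, and consider the product distribution $\nu(x)=\kappa_\lambda e^{\lambda(c\cdot x-\theta)}$. As $\lambda$ grows from 0, $\nu(H)$ tends to 1. Choose $\lambda$ with $\nu(H)=1/2$. Then $\nu\ge\kappa_\lambda$ on $H$ and $\nu\le\kappa_\lambda$ off $H$. The Efron–Stein inequality gives
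$$\frac14\le\sum_{x,y}\frac{\nu(x)\nu(y)}{\nu(x)+\nu(y)}\le n|H|\kappa_\lambda,$$
where the sum runs over neighbouring points $x\in H$, $y\notin H$. □

Call $j$ *heavy* if $|H_j|\ge e^{-L}N$, and let $q^j$ be given by Fact 4.7. For each heavy $j$, Lemma 4.1 applies to the uniform distribution on $H_j$. So, except with probability $ke^{-L}$,
$$\text{each heavy } j\text{ has an index } a \text{ with } h(p^a,q^j)^2\le L^{12}.\tag{3}$$
We fix such a list. All halfspaces considered in Facts 4.8–4.11 are heavy.

**Fact 4.8** Let $p$ be in the list.

(i) If $h(p,q^j)^2\le y$ and $y\ge L$, then all but $e^{-y}N$ points of $H_j$ satisfy $\nu_p(x)\ge e^{-14Ly}/N$.

(ii) If $h(p,q^j)>2L^7$, then at most $e^{-L^{14}}N$ points of $H_j$ satisfy $\nu_p(x)\ge e^{-L^{14}}/N'$.

**Proof:** Write $q=q^j$ and $\gamma=1/L$. For $0\le r\le e^L$,
$$r^{1+\gamma}-1-(1+\gamma)(r-1)\le11(\sqrt r-1)^2 .$$
Indeed, the left side is at most $(r-1)^2$ when $r\le4$, and at most $er$ when $r\ge4$. Applying this to the likelihood ratio in each coordinate gives $E_{\nu_q}(\nu_q/\nu_p)^\gamma\le e^{11y}$. By Markov's inequality, the set where $\nu_q>e^{13Ly}\nu_p$ has $\nu_q$-measure at most $e^{-2y}$. Since $\nu_q\ge e^{-L}/N$ on $H_j$, part (i) follows.

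For (ii), note that
$$\sum_x\sqrt{\nu_p(x)\nu_q(x)}\le e^{-h(p,q)^2/2}\le e^{-2L^{14}},$$
while each point in question contributes at least $e^{-L^{14}}/N$ to the sum. □

Call $a$ and $j$ *adjacent* if $h(p^a,q^j)\le2L^7$. For a set $A\subseteq\{1,\dots,R\}$, let $f_A$ be the union of the heavy halfspaces adjacent to a member of $A$. Let $X$ be the set of points $x$ that lie in some heavy $H_j$ and for which either $x\notin\Omega$ or $a(x)$ is not adjacent to $j$. By (3) and Fact 4.8,
$$|X|\le k\big(e^{-L^{12}}+Re^{-L^{14}}\big)N\le e^{-L^{11}}N.\tag{4}$$

The next fact prevents the errors of different local approximations from accumulating. Its construction is that of [2].

**Fact 4.9** There is a partition of $\{1,\dots,R\}$ into classes $A$ such that $\sum_A|f_A|\le2L^7N$. Each class has a centre $c$ such that $h(p^c,q^j)\le L^{15}$ for all $j$ adjacent to a member of the class.

**Proof:** Put $\rho=8L^7$, and measure the distance between indices by $h$. We form the classes in stages. A stage starts with the set $S$ of unclassified indices.

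While $S$ is nonempty, pick $c\in S$. Take the least integer $s\ge0$ such that the ball of radius $(s+1)\rho$ about $c$ contains at most twice as many members of $S$ as the ball of radius $s\rho$. Then $s\le\log_2R=L^7$. The members of $S$ in the smaller ball form a class with centre $c$, and those in the larger ball are removed from $S$. The asserted bound follows from $L^7\rho+2L^7\le L^{15}$.

Each stage classifies at least half of the remaining indices, so there are at most $L^7+1$ stages. Classes of the same stage are more than $\rho$ apart. If $x\in f_A\setminus X$, then $a(x)$ is within $\rho/2$ of $A$, which can hold for at most one class in each stage. Hence $\sum_A|f_A|\le(L^7+1)N+R|X|\le2L^7N$. □

Fix a class $A$ with centre $c$, and put $w=w^c$. To *resample* a block $B$ of $x$ means to replace $x_B$ by a uniformly random assignment with the same value of $\sum_{i\in B}w_ix_i$. Let $E_B$ be the corresponding averaging operator, which is an orthogonal projection. Let $P$ be the expectation of $E_B$ over a random block. Then $P$ is symmetric and its spectrum lies in $[0,1]$.

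**Fact 4.10** $\langle f_A,f_A-Pf_A\rangle\le2\epsilon L^{-8}|f_A|+e^{-L^{29}}N$.

**Proof:** Put $\theta=L^{32}$. First let $G$ be a union of at most $k$ halfspaces in $\{-1,1\}^b$, with density $\mu$. Let $\mathrm{Inf}(G)$ be the sum over the coordinates of the probability that flipping the coordinate changes $G$. We show, by the argument of [9], that
$$\mathrm{Inf}(G)\le2\sqrt{2b\theta}\,(\mu+ke^{-\theta}).\tag{5}$$

Let $G_j$ be the union of the first $j$ halfspaces, and let $K_j=G_j-G_{j-1}$ have density $\mu_j$. Orient the coordinates so that the $j$th halfspace is increasing. For each edge with lower end $s^-$ and upper end $s^+$,
$$|G_j(s^+)-G_j(s^-)|-|G_{j-1}(s^+)-G_{j-1}(s^-)|\le K_j(s^+)-K_j(s^-).$$
This is checked directly in the three cases where the halfspace contains both ends, neither end, or only $s^+$. Summing over the edges and using $Ee^{\lambda\sum s_i}\le e^{\lambda^2b/2}$, we get
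$$\mathrm{Inf}(G_j)-\mathrm{Inf}(G_{j-1})\le2E\Big[K_j(s)\sum_is_i\Big]\le2\mu_j\sqrt{2b\ln(1/\mu_j)}\le2\sqrt{2b\theta}\,(\mu_j+e^{-\theta}).$$
Summing over $j$ proves (5).

Now let $B_1,\dots,B_b$ partition the indices. Each cell $Z$ of this partition and $w$ is a Cartesian product over the blocks. As in [4], draw two independent uniform points of $Z$, and let $s\in\{-1,1\}^b$ select one of them in each block. As a function of $s$, $f_A$ is a union of at most $k$ halfspaces, with expected density $|f_A\cap Z|/|Z|$. Flipping $s_i$ amounts to resampling $B_i$. So (5) gives
$$\sum_{i\le b}\sum_{x\in Z}f_A(x)\big(1-E_{B_i}f_A(x)\big)\le\sqrt{2b\theta}\,\big(|f_A\cap Z|+ke^{-\theta}|Z|\big).\tag{6}$$

By the choice of $w$, $\nu_{p^c}$ varies by a factor of at most $e$ on a cell. The cells that contain a point with $\nu_{p^c}(x)\ge e^{-14L^{31}}/N$ thus have total size at most $e^{14L^{31}+1}N$. We apply (6) to these cells.

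By Facts 4.8(i) and 4.9, the other cells together contain at most $ke^{-L^{30}}N$ points of $f_A$. For them we bound the left side of (6) by $b|f_A\cap Z|$.

Sum over the cells, divide by $b$, and average over a uniformly random assignment of the indices to the $b$ blocks. Each $B_i$ is then a random block, and $\sqrt{2\theta/b}\le2\epsilon L^{-8}$. The fact follows. □

**Fact 4.11** There is a function $\tilde f_A$ with $\|\tilde f_A-f_A\|^2\le2\langle f_A,f_A-Pf_A\rangle$ and the following property. The cells of $w$ and the sequences of step 2 admit a linear combination $F_A$ of their indicators, with coefficients bounded by $9^\ell$ in absolute value, such that $E\|F_A-\tilde f_A\|^2\le e^{-\ell}N$.

**Proof:** Let
$$\psi(\lambda)=\sum_{j\ge\ell}\binom{2\ell}j\lambda^j(1-\lambda)^{2\ell-j},\qquad\tilde f_A=\psi(P)f_A .$$
For $\lambda\in[0,1]$, Markov's inequality gives $(1-\psi(\lambda))^2\le1-\psi(\lambda)\le2(1-\lambda)$. This proves the first bound.

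The polynomial $\psi$ is divisible by $\lambda^\ell$, and the absolute values of its coefficients sum to at most $9^\ell$. The operator $P$ is a contraction in both the Euclidean and the maximum norm. Hence $\tilde f_A=P^\ell\phi$ for a function $\phi$ with $\|\phi\|^2\le81^\ell N$ and $\max|\phi|\le9^\ell$.

For a sequence of $\ell$ independent random blocks, put $Y=E_{B_1}\cdots E_{B_\ell}\phi$. Then $EY=\tilde f_A$, and $Y$ obeys the same two bounds as $\phi$. The value $Y(x)$ is the expectation of $\phi$ after resampling $B_1,\dots,B_\ell$ in turn, starting from $x$.

The $j$th resampling uses only the weighted sum over $B_j$. This is a sum over coordinates already resampled, plus the original sum over $B_j\setminus(B_1\cup\dots\cup B_{j-1})$. By induction, the distribution of the final point depends only on the cell of $x$. So $Y$ is constant on cells.

Let $F_A$ be the average of $Y$ over the $2^{L\ell}$ sequences, with 0 in place of $Y$ for a discarded sequence. A sequence is discarded with probability at most $(ne^{-\ell/b})^\ell\le e^{-L\ell}$. Adding the variance and the squared bias gives
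$$E\|F_A-\tilde f_A\|^2\le81^\ell N\big(2^{-L\ell}+e^{-2L\ell}\big)\le e^{-\ell}N.\qquad\square$$

**Proof of Lemma 4.6:** For each class $A$, let $\chi_A$ be the indicator of $\{x\in\Omega:a(x)\in A\}$. Put $F^*=\sum_A\chi_AF_A$. This is a combination of features with the required coefficients.

The Boolean function $\sum_A\chi_Af_A$ agrees with $f$ outside $X$ and the halfspaces that are not heavy. By (4), the two functions differ at $O(\epsilon N/L)$ points.

By Fact 4.11 and Markov's inequality, $\sum_A\|F_A-\tilde f_A\|^2\le e^{-\ell/2}N$ except with probability $Re^{-\ell/2}$. The $\chi_A$ have disjoint supports, so Facts 4.9–4.11 then give
$$\Big\|F^*-\sum_A\chi_Af_A\Big\|^2\le\sum_A\|F_A-f_A\|^2\le2e^{-\ell/2}N+4\sum_A\langle f_A,f_A-Pf_A\rangle=O(\epsilon N/L),$$
where $P$ is the operator of the class in each summand. The total failure probability is at most $ke^{-L}+Re^{-\ell/2}\le\delta/2$. □

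**Proof of Theorem 3.1:** The weights satisfy $|w_i^a|\le nL+1$. So each retained sequence has $e^{O(L\ell)}$ cells, and there are $e^{O(L\ell)}$ features in all.

Let $\bar\nu$ be the average of the distributions $\nu_{p^a}$. For $S\subseteq\Omega$, the ratio $|S|/N'$ is the mean under $\bar\nu$ of $1_S/(N'\bar\nu)$. This variable is bounded by $M=Re^{L^{14}}$.

Thus $e^{O(L\ell)}$ samples from $\bar\nu$ and from POS() suffice, with probability at least $1-\delta/2$, for two purposes. They estimate the coefficients of each objective in step 3 so accurately that the objective is known within $\epsilon N'/L$ on its whole domain. With fresh samples, they also give all estimates of step 4. The estimated objectives are convex quadratics, so the total time is $e^{O(L\ell)}=\exp(O(L^{50}/\epsilon^2))$.

Assume these events and that of Lemma 4.6, and consider $N\le N'<2N$. The objective differs by a constant from $\|F-(N'/N)f\|^2$, and $(N'/N)F^*$ is feasible. So the minimizer satisfies $\|F-(N'/N)f\|^2=O(\epsilon N/L)$. Each point of $f\triangle g_{N'}$ contributes at least $1/4$ to this sum, and hence $|f\triangle g_{N'}|\le\eta N$.

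This candidate passes the test in step 4, with $s_{N'}+\eta N'\le(1+5\eta)N$. The output $g$ therefore satisfies $|g|\le(1+5\eta)N$ and $|g\cap f|\ge(1-3\eta)N$. It follows that
$$|f\triangle g|=|g|+N-2|g\cap f|\le11\eta N\le\epsilon N .$$

Finally, let $N'$ now denote the parameter of the output. To sample from $g$, draw $x$ from $\bar\nu$, accept it with probability $g(x)/(MN'\bar\nu(x))$, and repeat until a point is accepted. The result is uniform on $g$. Since $\eta N'\le2N$ and $|g|\ge N/2$, each trial succeeds with probability $|g|/(MN')\ge\eta/(4M)$. The total variation distance from $D_f$ is $1-|f\cap g|/\max(|f|,|g|)\le\epsilon$. □
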